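# UNIQUE SOLVABILITY GIVES THE NORMAL MAXIMUM PRINCIPLE FOR $C^2$ SYSTEMS WITH ALMOST ALL THREE-POINT BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study the system $\dot x=f(x,u,t)$, with a compact control set, under the condition $Ax(t_0)+Bx(\tau)+Cx(t_1)=D$. Unique solvability for every control does not by itself give the maximum principle in normal form. We prove that it does for almost every $(A,D)$, with $B,C,\tau$ fixed arbitrarily, if $f$ is twice continuously differentiable in $x$. The exceptional set does not depend on the functional. For the same $f$ and $(A,D)$, with no solvability assumption, every relaxed solution is a limit of solutions with piecewise constant controls that satisfy the boundary condition exactly. If $f$ is only once continuously differentiable, the first result can fail on a set of positive measure.*

## 1. Problem statement

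We consider the problem

$$\dot x=f(x,u,t),\qquad x(t)\in\mathbb R^n,\quad t\in T=[t_0,t_1],\tag{1.1}$$

$$Ax(t_0)+Bx(\tau)+Cx(t_1)=D,\tag{1.2}$$

$$u(t)\in V,\tag{1.3}$$

$$J=\varphi(x(t_0),x(\tau),x(t_1))+\int_T F(x,u,t)\,dt\to\min.\tag{1.4}$$

Here $\tau\in(t_0,t_1)$, $A,B,C\in\mathbb R^{n\times n}$, $D\in\mathbb R^n$, and $V\subset\mathbb R^r$ is compact. The functions $f,f_x,F,F_x$ are continuous and $\varphi\in C^1$. Admissible controls are the measurable functions satisfying (1.3). A *process* is an admissible control together with a solution of (1.1), (1.2). It is *degenerate* if the linearized problem

$$\dot z=f_x(x(t),u(t),t)z,\qquad Az(t_0)+Bz(\tau)+Cz(t_1)=0$$

has a nonzero solution.

Jabrailov [1] assumes that (1.1), (1.2) has exactly one solution for each admissible control. From this he concludes that a needle variation of length $\varepsilon$ changes the state by $O(\varepsilon)$. He then obtains the maximum principle in *normal form*, that is, with multiplier $1$ at the functional.

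The first step uses nondegeneracy, which unique solvability does not guarantee. Take $T=V=[0,1]$ and

$$\dot x_1=0,\quad \dot x_2=x_1^3-u,\quad x_2(0)=D_1,\quad x_2(1)=D_2,\quad J=x_1(0).\tag{1.5}$$

The unique solution has $x_1=(D_2-D_1+\int u\,dt)^{1/3}$. For $D=0$ the control $u=0$ is optimal, and a needle changes the state by order $\varepsilon^{1/3}$. The conjugate problem requires $\dot\psi_1=0$, $\psi_1(0)=1$, $\psi_1(1)=0$, so it has no solution. Moving $D$ does not remove degeneracy: whenever $0<D_1-D_2<1$, the control $u=D_1-D_2$ gives a degenerate process.

Condition (1.2), however, also contains matrices. This suggests the question of the present paper: *for a given system, does the hypothesis of [1] imply its conclusions for almost every boundary condition?*

We show that the answer is yes if $f_{xx}$ exists and is continuous (Theorem 2), and no under the $C^1$ smoothness assumed in [1] (Theorem 3). It suffices to vary $(A,D)$. For continuous $f_{xx}$ the same argument gives a relaxation theorem for almost every $(A,D)$, without any uniqueness assumption (Theorem 1).

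For one fixed control, Sard's theorem excludes degeneracy for almost every $D$. Generic results in finite-dimensional programming rest on the same theorem [2]. As (1.5) shows, the union of these null sets over all controls need not be null. Clarke's theorem on calmness for almost every right-hand side [3, §6.4] concerns inequality constraints. The recent normality results [4] impose conditions on the reachable set.

Absence of a relaxation gap is known when the relaxed minimizer has no abnormal multiplier [5, 6], and, for nonlocal conditions, under additional restrictions on the data [7]. Genericity of the gap is listed as an open question, for problems with state constraints, in [8]. Our theorems need no controllability, convexity or smallness condition. Their main tool is Lemma 3, a substitute for Sard's theorem that applies to an arbitrary compact family of $C^2$ mappings.

## 2. Degenerate zeros in a family of mappings

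We write $\partial g$ for the Jacobi matrix of $g$, a prime for transposition, and $|X|$ for the Lebesgue measure of a set $X$. Let $\mathcal A_k$ be the space of affine mappings $p(y)=ay+b$ of $\mathbb R^k$, with Lebesgue measure in $(a,b)$.

A zero of $g$ is *regular* if $\det\partial g\ne0$ there. Its *sign* is the sign of this determinant. For $\sigma=\pm1$ consider the following property of $g$ on an open set:

$(N_\sigma)$ *The mapping has at most one regular zero, and no regular zero of sign $\sigma$.*

Regular zeros persist, with their signs, under $C^1$-small perturbations. Hence $(N_\sigma)$ passes to local $C^1$ limits.

The first lemma is the division algebra construction of space-time codes [9], with a remark on the sign added.

**Lemma 1.** *For each $k\ge1$ there is $c>0$ with the following property. For every $\delta\in(0,1]$ there is a set $\mathcal M$ of at least $c\delta^{-k}$ real $k\times k$ matrices of norm at most $1$ such that, for distinct $m_1,m_2\in\mathcal M$,*

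$$\|(m_1-m_2)^{-1}\|\le1/\delta,$$

*and at least one of $m_1-m_2$, $m_2-m_1$ has positive determinant.*

**Proof.** For odd $k$ put $\mathbb K=\mathbb Q$, $\mathbb L=\mathbb R$, $h=k$. For even $k$ put $\mathbb K=\mathbb Q(i)$, $\mathbb L=\mathbb C$, $h=k/2$. We use two classical facts [10, §§10, 32]. Over a number field there is a central division algebra of every dimension $h^2$. The reduced norm of a nonzero element of an order in it is a nonzero integer of that field.

Extension of scalars from $\mathbb K$ to $\mathbb L$ turns this algebra into $\mathbb L^{h\times h}$ (in the real case because $h$ is odd), and the reduced norm into the determinant. The order becomes a full lattice $\Lambda$ in a real space of dimension $hk$, and $|\det\lambda|\ge1$ for $0\ne\lambda\in\Lambda$.

Put $R=\frac12\delta^{-1/h}$ and $\mathcal M=\{\lambda/R:\lambda\in\Lambda,\ \|\lambda\|\le R\}$. This set has at least $\mathrm{const}\cdot R^{hk}=c\delta^{-k}$ elements. A nonzero lattice matrix of norm at most $2R$ has least singular value at least $(2R)^{1-h}=2R\delta$. This gives the bound on the inverse.

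For odd $k$ the assertion on the sign is clear. For even $k$ regard the matrices as real operators on $\mathbb C^h=\mathbb R^k$. An invertible complex matrix then has positive real determinant. ∎

**Lemma 2.** *Let $Q:\mathbb R^k\to\mathbb R^k$ be a homogeneous quadratic mapping, possibly zero, and let $X\subset\mathcal A_k$ be compact. Suppose that for each $p\in X$ there is $w_p\in\mathbb R^k$ such that all the mappings*

$$w\mapsto Q(w-w_p)+q(w)-p(w),\qquad q\in X,$$

*have property $(N_{+1})$ on $\mathbb R^k$. Then $|X|=0$.*

**Proof.** Suppose $|X|>0$. Let $l$ be the maximal rank of $\partial Q$. Choose $e$ with $\operatorname{rank}\partial Q(e)=l$, and with $Q(e)\ne0$ if $Q\ne0$.

There are $p\in X$ and $t>0$ such that $p_1=p-Q(te)$ lies in $X$ and is a density point of $X$. This is clear if $Q=0$. Otherwise, by Fubini's theorem, some line parallel to the constant mapping $Q(e)$ contains two density points lying in $X$, and $Q(te)=t^2Q(e)$.

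Put $s_0=te$ and $s=w-w_p$. Then

$$Q(s)-Q(s_0)+\ell(s)\tag{2.1}$$

has property $(N_{+1})$ for every $\ell$ in $X_1=\{(q-p_1)(\cdot+w_p):q\in X\}$. The set $X_1$ contains $0$ and has density $1$ there.

If $l=k$, then for $\ell=0$ the mapping (2.1) has the two regular zeros $\pm s_0$, a contradiction.

Let $l<k$. The rank of $\partial Q$ is constant near $s_0$. The rank theorem gives local coordinates $s=\theta(s_1,s_2)$, $s_1\in\mathbb R^l$, $s_2\in\mathbb R^{k-l}$, with $\theta(0)=s_0$ and $\det\partial\theta>0$, in which

$$Q(\theta(s_1,s_2))-Q(s_0)=\Gamma(s_1),\qquad \Gamma(0)=0,\quad\operatorname{rank}\partial\Gamma(0)=l.$$

The matrix $\partial_{s_2}\theta(0)$ is injective and $k-l\ge1$. So we can choose $\ell_0\in\mathcal A_k$ with

$$\ell_0(s_0)=0,\qquad\det\big[\,\partial\Gamma(0),\ \partial\ell_0\,\partial_{s_2}\theta(0)\,\big]>0.$$

As $\varepsilon\downarrow0$ and $\ell\to\ell_0$,

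$$\varepsilon^{-1}\Gamma(\varepsilon s_1)+\ell(\theta(\varepsilon s_1,s_2))\ \longrightarrow\ \partial\Gamma(0)s_1+\ell_0(\theta(0,s_2))$$

in $C^1$ near the origin. The limit has a positive regular zero at the origin. Hence $Q-Q(s_0)+\varepsilon\ell$ has a positive regular zero for all small $\varepsilon>0$ and all $\ell$ in a fixed ball about $\ell_0$.

These mappings $\varepsilon\ell$ fill an open truncated cone with vertex $0$, and the cone misses $X_1$. This is impossible at a density point. ∎

**Lemma 3.** *Let $U\subset\mathbb R^n$ be an open ball, let $\mathcal K\subset C^2(\overline U;\mathbb R^n)$ be compact, and let $\sigma=\pm1$. Let $E$ consist of those $p\in\mathcal A_n$ for which*

*(i) $G+p$ has property $(N_\sigma)$ on $U$ for every $G\in\mathcal K$;*

*(ii) $G+p$ has a nonregular zero in $U$ for some $G\in\mathcal K$.*

*Then $|E|=0$.*

**Proof.** *Step 1. Elimination of the regular variables.* Condition (i) is closed. Consider the triples $(p,G,\xi)$ in which $p\in E$, $G\in\mathcal K$, and $\xi\in U$ is a nonregular zero of $G+p$. They form a countable union of compact sets, on each of which $\partial(G+p)(\xi)$ has a fixed rank $n-k$, $k\ge1$, and a fixed minor of order $n-k$ is nonzero. In particular $E$ is measurable.

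Suppose $|E|>0$. Then one of these compact sets has a projection of positive measure. Renumber the variables and equations so that the minor is the leading one; this may change $\sigma$. Write $\xi=(\zeta,y)$, $y\in\mathbb R^k$.

By Fubini's theorem we can fix all coefficients of $p$, except the lower right $k\times k$ block $a$ and the last $k$ entries $b$ of the free term, so that the remaining section has positive measure. From now on we identify $p$ with $ay+b\in\mathcal A_k$. Measurable selection and Lusin's theorem [11, Theorems 18.1, 17.12] give a compact part $E_0$ of this section, with $|E_0|>0$, and a continuous choice of triples $(p,G_p,(\zeta_p,y_p))$ on it.

Intersect $E_0$ with a small closed ball about one of its density points. For $p,q\in E_0$, the first $n-k$ equations of $G_p+q=0$ do not involve $q$. The implicit function theorem solves them for $\zeta$ on a fixed ball $\overline Y\subset\mathbb R^k$ whose interior $Y$ contains all $y_p$. The remaining equations become $h_p(y)+q(y)=0$, where $p\mapsto h_p\in C^2(\overline Y;\mathbb R^k)$ is continuous. For $k=n$ nothing is eliminated.

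The matrix $\partial(h_p+q)$ is the Schur complement of the leading block, and the determinant of that block has constant sign. After changing the sign of one component if necessary, we have for all $p,q\in E_0$

$$(h_p+p)(y_p)=0,\qquad\partial(h_p+p)(y_p)=0,\tag{2.2}$$

$$h_p+q\ \text{ has property }(N_{+1})\text{ on }Y.\tag{2.3}$$

*Step 2. A packing estimate.* Let $\eta>0$ be small. The positive constants $c_i$ below do not depend on $\eta$. Cover $\{y_p:p\in E_0\}$ by at most $c_1\eta^{-k}$ balls of radius $\eta$ with centres $z$ in this set, and put

$$E_z=\{p\in E_0:|y_p-z|\le\eta\}.$$

For each $z$ use the measure-preserving coordinates $(a,p(z))$ on $\mathcal A_k$. Divide this space into *cells*, namely products of a grid cube of side $\eta$ in $a$ and a grid cube of side $\eta^2$ in $p(z)$. Let $W_z$ be the union of the cells that meet $E_z$. We claim that

$$|W_z|\le c_2\eta^k.\tag{2.4}$$

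Take $\mathcal M$ from Lemma 1 with $\delta=\kappa\eta$, where the constant $\kappa$ is chosen below. Suppose the translates $W_z+(m_1,0)$ and $W_z+(m_2,0)$ meet for distinct $m_1,m_2\in\mathcal M$. Label them so that $m=m_1-m_2$ has positive determinant. Then there are $p,q\in E_z$ with

$$\partial(q-p)=m+O(\eta),\qquad(q-p)(z)=O(\eta^2).$$

By (2.2) and Taylor's formula, for $|w|\le\eta$,

$$(h_p+q)(z+w)=mw+\Theta(w),\qquad|\Theta|\le c_3\eta^2,\quad\|\partial\Theta\|\le c_3\eta,$$

where $c_3$ is also independent of $\kappa$. Take $\kappa=2c_3$. Then $w\mapsto-m^{-1}\Theta(w)$ is a contraction of the ball $|w|\le\eta$ into itself. Its fixed point is a zero with Jacobian

$$\det m\cdot\det(I+m^{-1}\partial\Theta)>0,$$

contrary to (2.3).

Thus the translates are disjoint. There are at least $c(\kappa\eta)^{-k}$ of them, and they lie in a bounded set independent of $z$ and $\eta$. This proves (2.4).

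Now $\sum_z|W_z|\le c_1c_2$, while $\sum_z|E_z|\ge|E_0|>0$. So for every small $\eta$ there are a centre $z$ and a cell $\Pi$ with

$$|E_z\cap\Pi|\ge c_4|\Pi|.\tag{2.5}$$

*Step 3. Magnification of this cell.* Choose $\hat p\in E_z\cap\Pi$. To each $p\in E_z\cap\Pi$ assign the affine mapping

$$P(w)=\eta^{-2}(p-\hat p)(z+\eta w).$$

These mappings form uniformly bounded compact sets $X_\eta$, and $|X_\eta|\ge c_4$ by (2.5). Along a sequence $\eta\to0$ we have $\hat p\to p_*\in E_0$ and $X_\eta\to X$ in the Hausdorff metric. Every neighbourhood of $X$ eventually contains $X_\eta$, so $|X|\ge c_4$. Put

$$Q(s)=\tfrac12\partial^2h_{p_*}(y_{p_*})[s,s].$$

Given $P\in X$, choose $p_\eta\in E_z\cap\Pi$ whose images tend to $P$. Pass to a subsequence on which $(y_{p_\eta}-z)/\eta$ has a limit $w_P$. For any $\tilde P\in X$ choose $q_\eta$ whose images tend to $\tilde P$.

The diameter of $\Pi$ tends to zero. Hence $h_{p_\eta}\to h_{p_*}$ in $C^2$ and $y_{p_\eta}\to y_{p_*}$. By (2.2),

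$$\eta^{-2}(h_{p_\eta}+q_\eta)(z+\eta w)\ \longrightarrow\ Q(w-w_P)+\tilde P(w)-P(w)$$

in $C^1$ on bounded sets. By (2.3) the limit has property $(N_{+1})$ on $\mathbb R^k$. Lemma 2 gives $|X|=0$, a contradiction. ∎

## 3. Solutions of the boundary value problem

A *relaxed control* is a measurable family $\mu_t$ of probability measures on $V$. Relaxed processes and their costs are defined by averaging $f$ and $F$ against $\mu_t$. Relaxed controls form a compact metrizable space $\mathcal R$ under weak convergence of the measures $\mu_t(dv)\,dt$, and piecewise constant controls are dense in it [5, Ch. IV].

Let $f_{xx}$ be continuous, and let $x(t;\mu,\xi)$ be the trajectory with $x(t_0)=\xi$. The pairs $(\mu,\xi)$ for which it exists on $T$ form an open set $\mathcal D$. On $\mathcal D$ the trajectory and its first two derivatives in $\xi$ depend continuously on $(\mu,\xi)$, uniformly in $t$. This is the usual continuous dependence argument, applied to the equation and its two variational equations: Gronwall's inequality and the Arzelà–Ascoli theorem give compactness, weak convergence allows passage to the limit in the integral equations, and uniqueness identifies the limit.

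Put

$$G_\mu(\xi)=Bx(\tau;\mu,\xi)+Cx(t_1;\mu,\xi),\qquad p(\xi)=A\xi-D.$$

Solutions of the boundary value problem correspond to zeros of $G_\mu+p$. Nondegenerate solutions correspond to regular zeros.

Consider the countably many pairs $(\mathcal O,U)$ in which $\mathcal O$ belongs to a fixed countable base of $\mathcal R$, $U$ is a ball with rational centre and radius, and $\overline{\mathcal O}\times\overline U\subset\mathcal D$. For each pair the family $\{G_\mu:\mu\in\overline{\mathcal O}\}$ is compact in $C^2(\overline U;\mathbb R^n)$. Apply Lemma 3 to it with both signs $\sigma$. Let $\mathcal N$ be the union of all the resulting null sets of pairs $(A,D)$.

Fix $(A,D)\notin\mathcal N$, and let $\xi$ be a nonregular zero of $G_\mu+p$. Take any of the above neighbourhoods $\mathcal O\times U$ of $(\mu,\xi)$ and either sign $\sigma$. Condition (ii) of Lemma 3 holds, so condition (i) fails. Since $(N_\sigma)$ passes to limits, it already fails for a piecewise constant control $u\in\mathcal O$:

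$$G_u+p\ \text{ has in }U\text{ two regular zeros, or a regular zero of sign }\sigma.\tag{3.1}$$

In either case we obtain nondegenerate processes with piecewise constant controls arbitrarily close to the given relaxed process. If $\xi$ is regular, the same conclusion follows from the persistence of regular zeros.

Suppose further that the nonregular zero $\xi$ is isolated. Choose $U$ so that $\xi$ is the only zero in $\overline U$. Choose $\mathcal O$ so small that the Brouwer degree of $G_\nu+p$ on $U$ is defined and has the same value $d$ for all $\nu\in\mathcal O$. Apply (3.1) with $\sigma\ne d$. If $G_u+p$ had only one zero in $U$, that zero would be regular of sign $\sigma$, and we would get $d=\sigma$. So it has at least two zeros in $U$.

If $\xi$ is not isolated, the control $\mu$ itself gives two zeros in every $U$. We have obtained the following result.

**Theorem 1.** *Let $f_{xx}$ exist and be continuous, and fix $B,C,\tau$. There is a null set $\mathcal N\subset\mathbb R^{n\times n}\times\mathbb R^n$, independent of $\varphi$ and $F$, such that the following holds for $(A,D)\notin\mathcal N$.*

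*(a) For every relaxed process $(\mu,x)$ there are nondegenerate processes $(u_j,x_j)$, with $u_j$ piecewise constant, such that $u_j\to\mu$ in $\mathcal R$ and $x_j\to x$ uniformly. In particular, every functional (1.4) has the same infimum over processes with relaxed, measurable and piecewise constant controls.*

*(b) If a process $(u,x)$ is degenerate, there are admissible controls $u_j\to u$ in $\mathcal R$ for which (1.1), (1.2) has two distinct solutions, both tending uniformly to $x$.*

## 4. Necessary conditions of optimality

Keep the assumptions of Theorem 1, let $(A,D)\notin\mathcal N$, and suppose that (1.1), (1.2) has at most one solution for each admissible control. By Theorem 1(b), every process $(u,x)$ is nondegenerate. Thus the matrix

$$S=A+B\Phi(\tau)+C\Phi(t_1),\qquad\text{where }\ \dot\Phi=f_x(x,u,t)\Phi,\quad\Phi(t_0)=I,$$

is invertible.

Write $\xi=x(t_0)$ and $\Delta_{\tilde u}f=f(x,\tilde u,t)-f(x,u,t)$. Put $\rho=\int_T|\Delta_{\tilde u}f|\,dt$. Convergence in $L^1$ implies convergence in $\mathcal R$. Hence, for all $\tilde u$ sufficiently close to $u$ in $L^1$, we have $\|I-S^{-1}\partial(G_{\tilde u}+p)\|\le\frac12$ on a fixed closed ball about $\xi$. For $\tilde\xi$ in this ball, Gronwall's inequality gives

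$$\max_T|x(t;\tilde u,\tilde\xi)-x(t)|\le M_1(|\tilde\xi-\xi|+\rho).$$

In particular $|(G_{\tilde u}+p)(\xi)|\le M_2\rho$. Since $\rho\to0$ as $\tilde u\to u$, the contraction principle yields a zero $\tilde\xi$ with $|\tilde\xi-\xi|\le2\|S^{-1}\|M_2\rho$. So $\tilde u$ has a solution $x+\Delta x$, and

$$\|\Delta x\|:=\max_T|\Delta x(t)|\le M\int_T|\Delta_{\tilde u}f|\,dt.\tag{4.1}$$

This is the estimate that [1] requires, and the rest of the argument follows that paper. Let $H=\langle\psi,f\rangle-F$. Denote by $\varphi_0,\varphi_\tau,\varphi_1$ the three partial gradients of $\varphi$ along the process. The conjugate problem for $(\psi,\lambda)$ is

$$\begin{gathered}\dot\psi=-H_x,\qquad\psi(t_0)=\varphi_0+A'\lambda,\\ \psi(\tau+0)-\psi(\tau-0)=\varphi_\tau+B'\lambda,\qquad\psi(t_1)=-\varphi_1-C'\lambda.\end{gathered}\tag{4.2}$$

The first three relations determine $\psi$ from $\lambda$. Since $\frac d{dt}(\Phi'\psi)=\Phi'F_x$, the last one is then equivalent to

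$$S'\lambda=-\varphi_0-\Phi(\tau)'\varphi_\tau-\Phi(t_1)'\varphi_1-\int_T\Phi'F_x\,dt.\tag{4.3}$$

Therefore (4.2) has exactly one solution.

Integrate $\langle\psi,\Delta\dot x\rangle$ by parts on $[t_0,\tau]$ and on $[\tau,t_1]$. The terms with $\lambda$ cancel, because $\Delta x$ satisfies the homogeneous condition (1.2). Taylor's formula then gives

$$\Delta J=-\int_T\Delta_{\tilde u}H\,dt-\int_T\langle\Delta_{\tilde u}H_x,\Delta x\rangle\,dt+o(\|\Delta x\|).$$

Let $\theta\in(t_0,t_1)\setminus\{\tau\}$ be a Lebesgue point of $H(\psi(t),x(t),u(t),t)$. Take $\tilde u=v\in V$ on $(\theta-\varepsilon,\theta]$ and $\tilde u=u$ elsewhere. By (4.1), $\|\Delta x\|=O(\varepsilon)$, so the second integral is $O(\varepsilon^2)$. Hence

$$\Delta J=-\varepsilon\,\Delta_vH(\psi,x,u,\theta)+o(\varepsilon).$$

For an optimal process $\Delta J\ge0$. This proves the next theorem.

**Theorem 2.** *Let $f_{xx}$ exist and be continuous, let $(A,D)\notin\mathcal N$, and let (1.1), (1.2) have at most one solution for each admissible control. Then every process $(u,x)$ is nondegenerate. Every admissible $\tilde u$ sufficiently close to $u$ in $L^1$ has a solution, and (4.1) holds with a constant $M$ depending on the process. For every functional (1.4) the conjugate problem (4.2) has exactly one solution. If the process is optimal, then*

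$$H(\psi(t),x(t),u(t),t)=\max_{v\in V}H(\psi(t),x(t),v,t)\quad\text{for almost all }t\in T.$$

## 5. One derivative is not enough

**Theorem 3.** *For $n=8$ there are a ball $V\subset\mathbb R^6$, a function $f$ continuous together with $f_x$, matrices $B,C$, and a set of pairs $(A,D)$ of positive measure with the following property. For each of these pairs, (1.1), (1.2) has exactly one solution for every admissible control. Yet some functional (1.4), depending on the pair, has a degenerate optimal process for which (4.2) has no solution.*

**Proof.** We use two classical examples. Nikodym [12] constructed a measurable plane set of positive measure, through each point of which passes a line meeting the set nowhere else. Whitney [13] constructed a $C^1$ function on the plane that is not constant on an arc of critical points.

*Step 1. Preparation.* Take a compact subset of Nikodym's set of positive measure, and regard its points $(a,b)$ as functions $p(z)=az+b$. The points that are alone on their vertical line form a null set. A nonvertical line through $p$ has the form $\{q:q(z)=p(z)\}$ for some $z$. The pairs $(p,z)$ for which this line meets the compact set only at $p$ form a Borel set. Measurable selection and Lusin's theorem therefore give a compact $E\subset\mathbb R^2$, $|E|>0$, and a continuous function $p\mapsto z_p$ such that

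$$q(z_p)\ne p(z_p)\qquad(p,q\in E,\ q\ne p).\tag{5.1}$$

Take three copies of Whitney's function, cut off and affinely rescaled, in three separate pairs of variables. This gives bounded functions $\alpha,\beta,\gamma\in C^1(\mathbb R^6)$ with bounded gradients, and a compact set $K\subset\mathbb R^6$ on which these gradients vanish, such that

$$(\alpha,\beta,\gamma)(K)=\{(p,z_p):p\in E\}.$$

By a dilation of $\mathbb R^6$ we arrange $|\nabla\gamma|\le\frac18$. Choose a smooth $d\ge0$ with zero set $K$, with $|\nabla d|\le\frac18$, and with $d\to\infty$ at infinity. For $(w,z)\in\mathbb R^6\times\mathbb R$ put

$$s=z-\gamma(w),\qquad\rho=|s|+d(w).$$

There is $L\ge1$ with $|a-\alpha|+|z\nabla\alpha+\nabla\beta|\le L(1+\rho)$ for all $w,z$ and all $(a,b)\in E$. Let $\Omega(\delta)$ be the larger of the two numbers

$$\sup\{|z\nabla\alpha+\nabla\beta|:\rho\le\delta\},$$

$$\sup\{|a-\alpha|:(a,b)\in E,\ \rho\le\delta,\ |az+b-\alpha z-\beta|\le5L\delta(1+\delta)\}.$$

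The function $\Omega$ is nondecreasing and $\Omega(\delta)\le L(1+\delta)$. By compactness and (5.1), $\Omega(\delta)\to0$ as $\delta\to0$. So there is a continuous nondecreasing $\omega$ with

$$\omega(0)=0,\qquad4\Omega(\delta)+\delta\le\omega(\delta)\le5L(1+\delta).$$

Define

$$g(w,z)=\alpha(w)z+\beta(w)+\int_0^s\omega(|\varsigma|+d(w))\,d\varsigma.$$

The partial derivatives of the integral in $s$ and $d$ are $\omega(\rho)$ and $\operatorname{sgn}(s)(\omega(\rho)-\omega(d))$. Both are continuous and bounded in absolute value by $\omega(\rho)$. Thus $g\in C^1$.

*Step 2. A uniquely solvable equation.* For $q=(a,b)\in E$, $\bar w\in\mathbb R^6$ and $\kappa\in\mathbb R^6$ with $|\kappa|\le1$, consider

$$\phi(z)=g(\bar w+\kappa z,z)-q(z).$$

The preceding bounds give

$$\frac{d\phi}{dz}\ge\alpha-a-\Omega(\rho)+\tfrac34\omega(\rho)\ge\alpha-a+\tfrac12\omega(\rho).\tag{5.2}$$

At a zero of $\phi$ we have $|az+b-\alpha z-\beta|\le\rho\,\omega(\rho)\le5L\rho(1+\rho)$. Hence $|a-\alpha|\le\Omega(\rho)\le\omega(\rho)/4$ there, and $d\phi/dz>0$ if $\rho>0$.

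At a zero $z_0$ with $\rho=0$ we have $\alpha=a$ and $\nabla\alpha=0$. Near it, $\alpha-a=o(|z-z_0|)$, while $\omega(\rho)\ge\rho\ge\frac78|z-z_0|$. By (5.2), $d\phi/dz>0$ in a punctured neighbourhood of $z_0$.

Thus $\phi$ increases strictly through each of its zeros. Also (5.2) gives $d\phi/dz\to+\infty$ as $|z|\to\infty$. Therefore $\phi$ has exactly one zero.

It follows that any two solutions of $g(w,z)=q(z)$ satisfy

$$|\tilde z-z|\le|\tilde w-w|,\tag{5.3}$$

since otherwise they would lie on one line $w=\bar w+\kappa z$ with $|\kappa|<1$.

*Step 3. The control problem.* Let $\chi_1,\chi_2\ge0$ be continuous functions with integral $1$, supported in $[t_0,\tau]$ and $[\tau,t_1]$ respectively. For $x=(w,y,z)\in\mathbb R^6\times\mathbb R\times\mathbb R$ put

$$\dot w=\chi_1(t)u,\qquad\dot y=\chi_2(t)g(w,z),\qquad\dot z=0,$$

$$Bx(\tau)+Cx(t_1)=(0,\dots,0,\ y(t_1)-y(\tau)).$$

Let the first seven rows of $(A,D)$ be close to those of the conditions $w(t_0)=0$, $y(t_0)=0$. They express $w(t_0)$ and $y(t_0)$ as affine functions of $z$, with $w(t_0)=w_0+\kappa z$, $|w_0|\le1$, $|\kappa|\le\frac12$. The last row becomes

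$$g(w_0+c+\kappa z,z)=az+b,\qquad c=\int_T\chi_1u\,dt.$$

Here $(a,b)$ differs from $(-A_{88},D_8)$ by a continuous function of the other entries. By Fubini's theorem, $q=(a,b)\in E$ for a set of pairs $(A,D)$ of positive measure. For these pairs, Step 2 gives exactly one solution for every control.

Choose $w^*\in K$ with $(\alpha,\beta,\gamma)(w^*)=(q,z_q)$, and put $u^*=w^*-w_0-\kappa z_q$. One sufficiently large ball $V$ contains all these vectors. The constant control $u^*$ gives $z=z_q$, and $d\phi/dz=0$ there. So the process is degenerate, and $\ker S$ contains a vector with last component $1$.

For any other control, (5.3) gives $|z-z_q|\le2|c-u^*|$. Hence $u^*$ minimizes

$$J=z(t_0)+2\int_T\chi_1(t)\,|u-u^*|\,dt.$$

For this functional, (4.3) reads $S'\lambda=-(0,\dots,0,1)'$. Taking the scalar product with the kernel vector gives $0=-1$. Thus (4.2) has no solution. ∎

We do not settle the case of Hölder continuous $f_x$. Nor do we claim that the normal form holds for almost every $(A,D)$ when the uniqueness hypothesis of Theorem 2 is dropped.
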